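# Hierarchical Gonzalez Coresets for Robust Wasserstein Clustering: Optimality and Blow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets for robust Wasserstein k-center clustering can be built by applying Gonzalez's algorithm recursively. The known size bound is $O(\Phi^{2D})$, where $\Phi$ is the ratio of the diameter to the accuracy and $D$ is the doubling dimension. It requires the branching factor $4^D$, although a much smaller one is used in practice. We ask how large the output really is. For $n$-point clouds in $\mathbb R^d$ and Wasserstein order $1<z<\infty$, every fixed branching factor gives a cover within a constant factor of the smallest one, on every dataset. Under a non-degeneracy condition, the output is also within a constant factor of the smallest coreset valid for all $k$. The covering guarantee fails for $z=1$ and for atoms of variable weight. When only $D$ is bounded, we determine the worst-case size exponent, up to absolute constants, for every guess of the dimension. It has three regimes, and the guess $1$ gives the exponent $\Theta(8^D)$.

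## 1 Introduction

The k-center problem summarizes a dataset by $k$ representatives that leave no item far away. When the items are contaminated probability measures, a suitable dissimilarity is the robust Wasserstein distance [Nietert et al., 2022]. This leads to the RWC-clustering problem of Anonymous [2025].

Each distance evaluation is a transport problem, so it pays to compress the dataset first. Anonymous [2025] does so with the hierarchical Gonzalez algorithm of Ding et al. [2021]. It picks $b$ centers by farthest-first traversal, splits the data among them, deletes the items within distance $r$ of their center, and recurses. For $b=4^D$ the output has size $O(\Phi^{2D})$, where $\Phi=\operatorname{diam}(Q)/r$. We know of no better bound for this algorithm.

However, the experiments of Anonymous [2025] take $b=4$, and Appendix A of that paper suggests that the true dimension is not needed in practice. With so few centers, a step need not shrink the radius. Moreover, the branches never communicate, so many of them may select nearly the same item. We therefore ask: *how much larger than necessary is the output, and does the guess of the dimension matter?*

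**Our contributions:**

- We prove a packing theorem for the recursion in Wasserstein space. It depends on the number of directions in which the data are seen from one item, and not on the branching factor (Theorem 3.3).
- For point clouds, we deduce that the output is optimal up to a constant factor on every instance (Theorem 3.4 and Corollary 3.5). This replaces $\Phi^{2D}$ by the covering number, which is at most $(2\Phi)^D$.
- For general datasets, we find the order of the worst-case exponent for every guess of the dimension (Theorem 4.1).
- We exhibit datasets of measures on the line on which every run with small $b$ has an exponent exponential in $D$ (Theorem 4.2).

### 1.1 Other related works

**Net hierarchies** [Krauthgamer and Lee, 2004, Har-Peled and Mendel, 2005] give near-optimal covers in every doubling metric. They enforce separation by comparing points across branches. Ding et al. [2021] give up this separation to obtain independent subproblems. They also handle unknown $D$ by continuing each traversal until a target radius is reached, which retains the bound $\Phi^{2D}$. Our packing theorem covers that variant too. Our lower bounds concern fixed $b$.

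**Metric trees** [Uhlmann, 1991, Brin, 1995, Moore, 2000] split data by nearest pivots, often chosen farthest-first. Packing lemmas are known for other trees, including balanced box decompositions [Arya et al., 1998], longest-side k-d trees [Dickerson et al., 2000] and random projection trees [Dhesi and Kar, 2010]. We know of none for farthest-first splitting, even in the plane.

**Counting directions** is the classical idea behind the Besicovitch covering theorem. Our angular number is a variant of the directional limitedness of Federer [1969, §2.8.9]. We combine it with a quantitative form of the fact that Wasserstein geodesics do not branch [Ambrosio et al., 2005, §7.2].

## 2 Preliminaries

**Notations:** Let $[n]=\{1,\dots,n\}$. All measures are finitely supported probability measures on a metric space $\mathcal X$, and $W$ is the Wasserstein distance of order $z\ge1$. The space $\mathbb R^d$ carries the Euclidean distance. An *$n$-point cloud* is a measure $\frac1n\sum_{i=1}^n\delta_{x_i}$, with repetitions allowed.

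A dataset $Q$ is a finite set of measures. Balls are closed and centered in $Q$. An *$r$-cover* is a subset of $Q$ whose $r$-balls cover $Q$, and $N(Q,r)$ is its least size. The doubling dimension is at most $D$ if every ball is covered by $2^D$ balls of half the radius.

**Robust clustering:** For $0\le\zeta<1$, let $\mathsf{Set}(\mu)$ consist of the probability measures $\mu'\le\mu/(1-\zeta)$. Define

$$\mathcal W(\mu,\nu)=\min_{\mu'\in\mathsf{Set}(\mu)}W(\mu',\nu),\qquad \mathsf{cost}(Q,C)=\max_{\mu\in Q}\min_{\nu\in C}\mathcal W(\mu,\nu).$$

**Definition 2.1 (Additive coreset).** *A set $S\subseteq Q$ is an additive $\eta$-coreset if $\mathsf{cost}(Q,C)\le\mathsf{cost}(S,C)+\eta$ for every finite nonempty set $C$ of measures.*

Every $r$-cover is an additive $r(1-\zeta)^{-1/z}$-coreset (Appendix A). The relative guarantee of Anonymous [2025] follows by taking $\eta$ to be $\epsilon$ times a lower bound on the optimum. The construction depends on $k$ only through $r$.

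**Algorithm 1** Hierarchical Gonzalez coreset

> **Input:** a dataset $Q$, a branching factor $b\ge2$ and a radius $r>0$.
>
> Start with the single *cell* $Q$. Process every cell $P$ as follows.
>
> 1. Choose any first center in $P$. Add a point of $P$ farthest from the chosen centers until there are $\min(b,|P|)$ of them.
> 2. Assign each point of $P$ to a nearest center. This partitions $P$ into *clusters*.
> 3. From each cluster, delete the points within distance $r$ of its center. Each nonempty remainder is a new cell.
>
> **Output:** the set $S$ of all centers.

All distances here are measured by $W$. A *run* is an execution with particular first centers and tie-breaking. Every run outputs an $r$-cover, so only its size is in question.

**Organization:** Section 3 presents the optimality guarantee, and Section 4 the worst-case exponents. Section 5 concludes. The proofs are in the appendix.

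## 3 Our intuition and optimality guarantee

**Example 3.1 (Intuition).** *Take the Dirac measures at $-1,-\delta,\delta,1$, with $\delta$ small, $b=2$ and $r=1/2$. If the first centers are $\pm1$, the two middle points enter different cells. Both are output, however close they are.*

Such a duplication could recur at every scale near a point $o$. Each occurrence, however, separates the current branch from some rival center. In Wasserstein space the branch then also loses the direction from $o$ to that center, at all smaller scales. The number of directions therefore limits the number of duplications.

Let $\mathcal X=\mathbb R^d$ and $1<z<\infty$. Appendix A fixes a constant $\theta\in(0,1/100]$ depending only on $z$.

**Definition 3.2 (Angular number).** *Two measures $\mu,\nu$ are aligned from $o$ if*

$$W(\mu,\nu)\le|W(o,\mu)-W(o,\nu)|+\theta\min\{W(o,\mu),W(o,\nu)\}.$$

*The angular number $A(Q,s)$ is the largest number of measures of $Q$ that, for some $o\in Q$, are at distance at least $s$ from $o$ and pairwise not aligned from $o$.*

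**Theorem 3.3 (Packing).** *In every run, for every $o\in Q$ and $s>0$, at most $2^{8A(Q,s/5)}$ pairwise disjoint clusters of diameter greater than $s$ meet $\mathsf{ball}(o,\theta s/10)$. Consequently,*

$$|S|\le b\cdot2^{8A(Q,r/5)}\cdot N(Q,\theta r/10).$$

### 3.1 Point clouds

For point clouds, the angular number is bounded independently of the scale.

**Theorem 3.4 (Instance optimality).** *Let $1<z<\infty$. There is a constant $K=K(n,d,z)$ such that, for every dataset $Q$ of $n$-point clouds in $\mathbb R^d$, every $b\ge2$, every $r>0$ and every run,*

$$N(Q,r)\le|S|\le Kb\cdot N(Q,r).$$

*One may take $\log K=2^{O_z(nd)}$. For $n=1$, one may take $K=2^{O(d^2)}$.*

The constant does not depend on $|Q|$ or $\Phi$, so distant outliers do not affect it. A robust objective might admit coresets much smaller than covers. The next result rules this out unless some cloud is mostly concentrated in one spot.

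**Corollary 3.5.** *In the setting of Theorem 3.4, put $\eta=r(1-\zeta)^{-1/z}$. Suppose that in each cloud of $Q$, every collection of more than $(1-\zeta)n$ atoms has diameter greater than $2n^2\eta$. Then $S$ is an additive $\eta$-coreset, and*

$$|S|\le K'b\,|S^*|$$

*for every additive $\eta$-coreset $S^*$, where $K'=K'(n,d,z,\zeta)$.*

Some such condition is needed. If every cloud has mass at least $1-\zeta$ at the origin and $\delta_0\in Q$, then $\{\delta_0\}$ is an exact coreset.

**Remark 3.6 (Metric trees).** *The packing bounds use neither the deletion step nor a common value of $b$ across cells. The case $n=1$ thus shows that in any farthest-first metric tree in $\mathbb R^d$, a ball of radius $s$ meets at most $2^{O(d^2)}$ disjoint clusters of diameter greater than $s$.*

Neither $z>1$ nor the uniform weights can be dropped from Theorem 3.4.

**Proposition 3.7.** *For all $b\ge2$ and $L\ge1$, there are a dataset, a radius and a run with $|S|\ge b^L$ and $N(Q,r)\le bL$, in each of the following settings:*

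1. *$(b+1)$-point clouds on the line, with $z=1$;*
2. *measures on $\{0,1,\dots,b+1\}\subset\mathbb R$, with any $z\ge1$.*

*No assignment in these runs is tied.*

## 4 Blow-up

We now allow any ground space and any fixed $z\ge1$. The algorithm guesses that the dimension is $g$ and uses $b=4^g$. Let $M(\Phi)$ be its largest output over all runs on datasets of doubling dimension at most $D$ and diameter at most $\Phi r$. The *size exponent* is

$$\alpha(D,g)=\limsup_{\Phi\to\infty}\frac{\log M(\Phi)}{\log\Phi}.$$

**Theorem 4.1 (Size exponent).** *For all integers $D,g\ge1$, with absolute implied constants,*

$$\alpha(D,g)=\begin{cases}\Theta(D)&\text{if } g\ge D,\\ \Theta(g\cdot4^{D-g})&\text{if } D/2<g<D,\\ \Theta(g\cdot2^D\cdot4^{D-g})&\text{if } g\le D/2.\end{cases}$$

Thus the exponent is $O(D)$ exactly when the guess falls short by at most an additive constant. The exponent also jumps by a factor of order $2^D$ when the guess falls to half the true dimension.

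The lower bounds use unfavorable runs. The next result shows that no rule for first centers or ties, randomized or not, avoids an exponential exponent.

**Theorem 4.2 (Every run).** *Let $z\ge1$, $2\le b\le2^D$ and $T=\lfloor(2^D-1)/(b-1)\rfloor$. For every $L\ge1$ there are $n$, $r$ and a dataset $Q$ of $n$-point clouds on the line, of doubling dimension at most $D$, such that*

$$\Phi\le9^L,\qquad N(Q,r)\le4^{DL},\qquad |S|\ge b^{TL}\ \text{ in every run}.$$

**Remark 4.3.** *The exponential dependence on $A$ in Theorem 3.3 is necessary. Non-aligned points at distances in $[t,2t]$ from $o$ are $\theta t$-separated. Hence, for fixed $z>1$, $D=3$ and $b=2$, these datasets have $A(Q,r/5)=O(L)$, while $|S|/N(Q,\theta r/10)=\Omega(2^L)$.*

**Time complexity:** For $\Phi\ge2$, inequality (6) below bounds the recursion depth by $O((1+8^D/b)\log\Phi)$. Every run therefore uses $O((b+8^D)|Q|\log\Phi)$ distance evaluations, even when its output is large.

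## 5 Conclusion and future work

For point clouds of fixed size and $1<z<\infty$, the hierarchical Gonzalez algorithm needs no knowledge of the dimension to be optimal up to a constant. Under a doubling assumption alone, a small guess makes its size exponent exponential in the dimension. It remains open whether $\log K(n,d,z)$ can be made polynomial in $nd$.

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

Anonymous. Robust Wasserstein k-center clustering: Algorithms and acceleration. Submitted to NeurIPS, 2025.

S. Arya, D. Mount, N. Netanyahu, R. Silverman, and A. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *Journal of the ACM*, 1998.

K. Ball. Isometric embedding in $\ell_p$-spaces. *European Journal of Combinatorics*, 1990.

S. Brin. Near neighbor search in large metric spaces. In *VLDB*, 1995.

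J. Clarkson. Uniformly convex spaces. *Transactions of the AMS*, 1936.

A. Dhesi and P. Kar. Random projection trees revisited. In *NIPS*, 2010.

M. Dickerson, C. Duncan, and M. Goodrich. K-D trees are better when cut on the longest side. In *ESA*, 2000.

H. Ding, T. Chen, F. Yang, and M. Wang. A data-dependent algorithm for querying earth mover's distance with low doubling dimensions. In *SDM*, 2021.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.

S. Har-Peled and M. Mendel. Fast construction of nets in low dimensional metrics, and their applications. In *SoCG*, 2005.

R. Krauthgamer and J. Lee. Navigating nets: Simple algorithms for proximity search. In *SODA*, 2004.

A. Moore. The anchors hierarchy: Using the triangle inequality to survive high dimensional data. In *UAI*, 2000.

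S. Nietert, Z. Goldfeld, and R. Cummings. Outlier-robust optimal transport: Duality, structure, and statistical analysis. In *AISTATS*, 2022.

J. Uhlmann. Satisfying general proximity/similarity queries with metric trees. *Information Processing Letters*, 1991.

**Limitations:** The constant $K$ is too large to predict output sizes for clouds with hundreds of points. Corollary 3.5 compares against coresets valid for all $k$, and makes no claim about coresets tailored to one $k$.

## A Other preliminaries

**Gonzalez's property** [Gonzalez, 1985]. Let $p\ne q$ be centers of a cell, and let $x$ be a point of that cell with assigned center $c(x)$. Then

$$W(x,c(x))\le W(p,q).\tag{1}$$

Indeed, suppose that $q$ was chosen after $p$. At that moment every point was within $W(p,q)$ of an earlier center.

**Uniform convexity.** Gaussian linear functionals embed Euclidean space isometrically into $L_z$. Hence $L_z(\Omega;\mathbb R^d)$ embeds linearly and isometrically into a scalar $L_z$ space. For $1<z<\infty$ these spaces are uniformly convex, with a modulus depending only on $z$ [Clarkson, 1936]. We fix $\theta\in(0,1/100]$ such that all unit vectors satisfy

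$$\|u+v\|\ge2-3\theta\quad\Longrightarrow\quad\|u-v\|\le1/8.\tag{2}$$

**Clouds on the line.** Every finite subset of $\ell_z^n$ is isometric to a set of $n$-point clouds on the line. Send $y$ to the cloud with atoms $iR+n^{1/z}y_i$, $i\in[n]$. For large $R$, the optimal monotone matching pairs equal indices.

**Covers are coresets.** This is the argument of Anonymous [2025, Lemma C.3]. Let $W(\mu,\xi)\le r$ and $\xi'\in\mathsf{Set}(\xi)$. Reweight an optimal coupling by $d\xi'/d\xi\le1/(1-\zeta)$. Its other marginal $\mu'$ lies in $\mathsf{Set}(\mu)$, and $W(\mu',\xi')\le r(1-\zeta)^{-1/z}$. Hence $\mathcal W(\mu,\nu)\le\mathcal W(\xi,\nu)+r(1-\zeta)^{-1/z}$ for every $\nu$.

## B Omitted proofs and details

### B.1 Packing (Theorem 3.3)

The following lemma says that two near-geodesics of similar length which share a short initial piece cannot end far apart.

**Lemma B.1.** *Let $o,w,p,q$ be measures on $\mathbb R^d$, with $a=W(o,w)>0$ and $\ell=W(o,q)\ge4a$. Suppose that*

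$$W(w,p)\le W(w,q)\le\ell-a+\theta a,\qquad W(o,p)\ge\ell-\theta a.$$

*Then $W(p,q)<\ell/2$.*

*Proof.* Realize the four measures as random vectors such that each of $X_o,X_p,X_q$ is optimally coupled with $X_w$. Put $U=X_w-X_o$, $V_p=X_p-X_w$ and $V_q=X_q-X_w$, and use the $L_z$ norm.

For either $V\in\{V_p,V_q\}$, we have $\|U\|=a$, $\|V\|\le\ell-a+\theta a$ and $\|U+V\|\ge\ell-\theta a$. Therefore

$$\big|\|V\|-(\ell-a)\big|\le\theta a,\qquad 2a\le\|V\|\le\ell,\qquad\|U+V\|\ge\|U\|+\|V\|-2\theta a.$$

A norming functional $\varphi$ of $U+V$ thus satisfies $\varphi(U)\ge(1-2\theta)\|U\|$ and $\varphi(V)\ge(1-\theta)\|V\|$. By (2), the unit vector $V/\|V\|$ is within $1/8$ of $U/\|U\|$. Applying this to both choices of $V$ gives

$$W(p,q)\le\|V_p-V_q\|\le\ell/4+2\theta a<\ell/2.\qquad\square$$

Fix $o\in Q$, $s>0$ and $0<\rho\le\theta s/10$. Write $B=\mathsf{ball}(o,\rho)$ and $|x|=W(o,x)$.

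The clusters form a tree with root $Q$, in which the children of a cluster partition its remainder. Call a cluster *active* if it meets $B$ and has diameter greater than $s$. Ancestors of active clusters have both properties. The active clusters and the root therefore form a subtree, the *active tree*.

**Lemma B.2.** *If $p,q$ are the centers of two active siblings, then*

$$\big||p|-|q|\big|\le2\rho,\qquad W(p,q)\ge|q|-\rho,\qquad|q|\ge s/5.\tag{3}$$

*In particular, $2\rho\le\theta|q|$.*

*Proof.* Take $x\in B$ in the cluster of $q$. Then $|q|\le\rho+W(x,q)$. We have $W(x,q)\le W(x,p)\le|p|+\rho$, which gives the first claim by symmetry. By (1), we also have $W(x,q)\le W(p,q)$, which gives the second.

The cluster has diameter greater than $s$, so (1) gives $s/2<W(p,q)\le2|q|+2\rho$. Since $\rho\le s/1000$, the third claim follows. $\square$

**Lemma B.3.** *Along a root-to-leaf path of the active tree, let $j_1,j_2,\dots$ be the numbers of children of the internal nodes. Then $\sum_i(j_i-1)\le8A(Q,s/5)$.*

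*Proof.* Let $\Lambda$ be the set of centers of the active clusters that lie off the path and have their parent on it. These clusters are disjoint, so $|\Lambda|=\sum_i(j_i-1)$. By (3), all members of $\Lambda$ are at distance at least $s/5$ from $o$.

Take distinct $q,w\in\Lambda$, with $w$ at least as deep in the tree as $q$. Some active sibling of the cluster of $q$ contains $w$. It is the cluster of $w$ if the depths agree, and the sibling on the path otherwise. Let $p$ be its center. Then $W(w,p)\le W(w,q)$, so the triangle inequality and (3) give

$$W(w,q)\ge W(p,q)/2\ge0.49|q|.\tag{4}$$

By (1) and (3),

$$|w|\le|p|+W(p,q)\le2|p|+|q|<4|q|.\tag{5}$$

Color $x\in\Lambda$ by $\lfloor\log_{5/4}|x|\rfloor$ modulo $8$. Suppose that $q,w$ have the same color and are aligned from $o$.

**Case 1:** The two integer parts are equal. Alignment gives $W(w,q)\le(1/4+\theta)|q|$, contradicting (4).

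**Case 2:** They differ. Then $|q|$ and $|w|$ differ by a factor greater than $(5/4)^7>4$, and (5) forces $|q|>4|w|$. Apply Lemma B.1 with $a=|w|$ and $\ell=|q|$. Its first hypothesis follows from alignment. Its second holds because $|p|\ge|q|-2\rho$ and $2\rho\le\theta|w|$. We obtain $W(p,q)<|q|/2$, contradicting (3).

Each of the eight color classes thus has at most $A(Q,s/5)$ members. $\square$

*Proof of Theorem 3.3.* A tree in which every path satisfies $\sum_i(j_i-1)\le m$ has at most $2^m$ leaves. This follows by induction from $j\cdot2^{m-(j-1)}\le2^m$. Pairwise disjoint active clusters form an antichain, whose size is at most the number of leaves. This proves the first assertion.

Now take $s=r$. If a cell has a center in $B$, then all its points in $B$ are within $2\rho\le r$ of a center and are deleted. Hence the cells with a center in $B$ form an antichain.

If the root cell is among them, it is the only one. Otherwise each is the nonempty remainder of a cluster. That cluster has diameter greater than $r$ and meets $B$, so it is active. In either case,

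$$|S\cap B|\le b\cdot(\text{number of leaves of the active tree}).\tag{$*$}$$

Summing over a smallest cover of radius $\rho=\theta r/10$ completes the proof. $\square$

### B.2 Point clouds (Theorem 3.4 and Corollary 3.5)

*Proof of Theorem 3.4.* Give $(\mathbb R^d)^n$ the norm $\|x\|=(\frac1n\sum_i|x_i|^z)^{1/z}$. Fix an order of the atoms of $o$, and order every other cloud by an optimal matching to $o$. This gives vectors $x_\mu$ with $W(\mu,\nu)\le\|x_\mu-x_\nu\|$, with equality when $\nu=o$.

For unit vectors $u,v$ and $t,t'\ge0$,

$$\|tu-t'v\|\le|t-t'|+\min(t,t')\|u-v\|.$$

The unit directions of $x_\mu-x_o$ are therefore more than $\theta$ apart for non-aligned clouds. The standard volume bound, applied to these directions and also to the vectors $x_\mu$ in a ball about $x_o$, gives

$$A(Q,s)\le(1+2/\theta)^{nd},\qquad N(Q,\rho)\le(1+2\rho'/\rho)^{nd}N(Q,\rho')\tag{$**$}$$

for all $s,\rho,\rho'>0$. Theorem 3.3 now gives the general bound.

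**The case $n=1$.** Here $W$ is the Euclidean distance, so we may take $z=2$ and put $o$ at the origin. Set

$$m=8(1+2/\theta)^d,\qquad\delta=\frac1{16dm^2},\qquad\rho=\frac{\delta s}{20}\le\frac{\theta s}{10}.$$

For a node $P$ of the active tree, let $Z(P)$ be the closed $\delta$-neighborhood of the convex hull of

$$\{0\}\cup\{x/|x|:x\in P,\ |x|\ge s/5\}.$$

The body of a child is contained in the body of its parent.

Consider two active children of $P$ with centers $p,q$, and let $u=(q-p)/|q-p|$. Their bisector is $\langle x,u\rangle=h$, where $h=(|q|^2-|p|^2)/(2|q-p|)$. By (3), $|p|+|q|\le4|q-p|$, so $|h|\le4\rho=\delta s/5$. The two children's bodies can therefore overlap only in the slab $|\langle x,u\rangle|\le2\delta$.

Also $\langle q,u\rangle=h+|q-p|/2\ge|q|/4$, so $Z(P)$ has width at least $1/4$ in direction $u$. Take the two cones over any section orthogonal to $u$, with apexes at the extreme points in directions $\pm u$. They show that the section has $(d-1)$-volume at most $4d\operatorname{vol}Z(P)$. The overlap thus has volume at most $16d\delta\operatorname{vol}Z(P)=m^{-2}\operatorname{vol}Z(P)$.

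If $P$ has $j$ active children, their bodies consequently have total volume at most $(1+\binom j2m^{-2})\operatorname{vol}Z(P)$. By Lemma B.3, every path satisfies $\sum_i\binom{j_i}2\le\sum_i(j_i-1)^2\le m^2$. So these factors multiply to at most $e$ along every path, and the leaves have total volume at most $e\operatorname{vol}Z(Q)$.

Each body contains a ball of radius $\delta$, and $Z(Q)$ lies in a ball of radius $1+\delta$. Hence there are at most $e(1+1/\delta)^d=2^{O(d^2)}$ leaves. Apply $(*)$ with $s=r$, and then $(**)$ with $\rho'=r$. $\square$

*Proof of Corollary 3.5.* By Appendix A, $S$ is an additive $\eta$-coreset. By Theorem 3.4 and $(**)$, it suffices to show that $S^*$ is an $n\eta$-cover.

Suppose that some $\mu\in Q$ has $W(\mu,\xi)>n\eta$ for all $\xi\in S^*$. For each such $\xi$, join an atom of $\xi$ to an atom of $\mu$ when their distance is at most $n\eta$. This bipartite graph has no perfect matching. By Hall's theorem, there is an inclusion-minimal collection $I$ of atoms of $\xi$ with fewer than $|I|$ neighbors.

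By minimality, $I$ and its neighbors form a connected graph. Thus $I$ has diameter at most $2n^2\eta$, and the hypothesis gives $|I|\le(1-\zeta)n$. We can therefore choose $\nu_\xi\in\mathsf{Set}(\xi)$ giving every atom of $I$ the full weight $1/((1-\zeta)n)$.

Every measure in $\mathsf{Set}(\mu)$ gives the neighbors of $I$ total weight at most $(|I|-1)/((1-\zeta)n)$. In any coupling with $\nu_\xi$, mass at least $1/n$ then travels farther than $n\eta$. Hence $\mathcal W(\mu,\nu_\xi)>\eta$.

The set $C=\{\nu_\xi:\xi\in S^*\}$ now has $\mathsf{cost}(S^*,C)=0$ and $\mathsf{cost}(Q,C)>\eta$, a contradiction. $\square$

### B.3 Order one and variable weights (Proposition 3.7)

*Proof.* We first work in $\ell_1^{b+1}$. Let $s_t=(b+1)^{-t}$, $r=s_L$ and $0<\epsilon<r$. For a word $v=j_1\cdots j_t$ over $[b]$ with $1\le t\le L$, let $m_v$ be the midpoint of the corresponding $b$-adic subinterval of $[0,1]$. Define

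$$y_v=\big(s_t(\mathbf 1+b\,e_{j_t}),\ \epsilon m_v\big)\in[0,1]^{b+1}.$$

Words of equal length and equal last letter give points within distance $\epsilon$. Hence $N(Q,r)\le bL$.

Suppose that a cell consists of the proper extensions of a word $w$ of length $t-1$. This holds at the root, with $w$ empty. The points $y_{w1},\dots,y_{wb}$ are pairwise at distance at least $2bs_t$. For a longer extension $v$, the first $b$ coordinates of $y_v$ are at most $s_t$, so

$$\|y_v-y_{wj}\|_1=2bs_t-2bs_{|v|}+\epsilon|m_v-m_{wj}|\in(r,\,2bs_t).$$

The traversal started at $y_{w1}$ thus selects exactly $y_{w1},\dots,y_{wb}$. Each longer word is strictly closest to its own prefix and is not deleted. By induction every point is output, so $|S|\ge b^L$.

Setting 1 follows from Appendix A. For setting 2, send $y$ to the measure whose distribution function at $i-1$ equals $(2i-2+y_i)/(2b+2)$, for $i\in[b+1]$. The monotone coupling gives $W^z=\|y-y'\|_1/(2b+2)$. The algorithm only compares distances, so the same run occurs once $r$ is transformed in the same way. $\square$

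### B.4 The size exponent (Theorem 4.1)

Write $\lambda=2^D$ and $b=4^g$.

*Proof of the upper bounds.* Call a cell *$\rho$-bounded* if it lies in a ball of radius $\rho$. An $r/2$-bounded cell has no child cells. Thus, if $\tau$ generations always reduce the bound by a factor $2^i$, the depth is at most $(\tau/i)\log_2\Phi+O(\tau)$, and $\alpha\le2g\tau/i$.

Consider successive cells $P_0\supset\dots\supset P_T$, where $P_0$ is $\rho$-bounded and $P_T$ is not $\rho/2$-bounded. Let $p_t$ be the center in $P_{t-1}$ that produces $P_t$. Some point of $P_t$ is farther than $\rho/2$ from $p_t$. By (1), the $b$ centers of $P_{t-1}$ are pairwise more than $\rho/2$ apart.

**Case 1: $g\le D/2$.** Let $q\ne p_t$ be a center of $P_{t-1}$. Every $x\in P_t$ has $W(x,q)\ge W(p_t,q)/2>\rho/4$. The $T(b-1)$ centers $q$ arising in this way are therefore pairwise more than $\rho/4$ apart. Since $\lambda^3$ balls of radius $\rho/8$ cover $P_0$,

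$$T\le\lambda^3/(b-1).\tag{6}$$

This holds for every $b\ge2$, and here it gives $\alpha=O(g\lambda^3/b)$.

**Case 2: $D/2<g<D$.** Now $b\ge2\lambda$. Let $n_t$ be the least number of balls of radius $\rho/4$ covering $P_t$, so that $n_0\le\lambda^2$.

In a smallest such cover of $P_{t-1}$, the centers occupy $b$ distinct balls. A point of $P_t$ in one of these balls is within $\rho/2$ of some center, and hence within $\rho/2$ of $p_t$. All these points can be covered again by $\lambda$ balls of radius $\rho/4$. Thus $n_t\le n_{t-1}-b+\lambda$. It follows that $T\le2\lambda^2/b$ and $\alpha=O(g\lambda^2/b)$.

**Case 3: $g\ge D$.** Let $j=\lfloor2g/D\rfloor\ge2$. A $\rho$-bounded cell is covered by $\lambda^j\le b$ balls of radius $2^{-j}\rho$. If a point were farther than $2^{1-j}\rho$ from its center, then by (1) it and the $b$ centers would occupy $b+1$ distinct balls. So every child cell is $2^{1-j}\rho$-bounded, and $\alpha\le2g/(j-1)\le3D$. $\square$

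For the lower bounds it suffices to construct finite metric spaces, because $W(\delta_x,\delta_y)=\operatorname{dist}(x,y)$. Let $\lambda\ge4$. A *gadget with $T$ rungs* is a finite metric space with nonzero distances in $[1/4,1]$ such that:

- (a) it is covered by $\lambda-1$ balls of radius $1/2$;
- (b) each ball of radius less than $1$ is covered by $\lambda$ balls of half the radius;
- (c) it contains $T$ disjoint *rungs*, each consisting of $b$ points at mutual distance $1$, and every point of a rung is equidistant from the points of any other rung.

**Star gadget.** Take $\lambda-1$ stars, each with one hub and $\lambda-1$ leaves. A hub is at distance $1/2$ from its leaves, and all other distances are $1$. The hubs give (a). A ball of radius less than $1$ has at most $\lambda$ points, which gives (b). The leaves supply $\lfloor(\lambda-1)^2/b\rfloor$ rungs.

**Grid gadget, for $b\le\lambda$.** Take $\lfloor(\lambda-1)/3\rfloor$ blocks, with distance $1$ between points of different blocks. A block consists of a grid with $\lambda$ rows and $\lambda-1$ columns, together with one hub for each row. Its distances are as follows.

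| Pair | Distance |
|---|---|
| grid points in the same column | $1$ |
| grid points in different columns | $1/2$ |
| a hub and a point of its row | $1/4$ |
| a hub and a point of another row | $3/4$ |
| two hubs | $1/2$ |

The triangle inequality could fail only in a triangle with a side of length $1/4$. But a hub and a point of its row have distances to any third point that differ by at most $1/4$. So this is a metric.

Each block is covered by three balls of radius $1/2$, centered at a hub and at two points of different columns. This gives (a). A ball of radius in $[1/2,1)$ lies in one block, which is covered by the $\lambda$ balls of radius $1/4$ about its hubs. A smaller ball has at most $\lambda$ points. This gives (b).

Finally, divide every column into $\lambda/b$ rungs. Property (c) holds, with at least $3\lambda^3/(16b)$ rungs.

**Lemma B.4.** *If $b\le(\lambda-1)^2$ and there is a gadget $G$ with $T$ rungs, then $\alpha(D,g)\ge2gT$.*

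*Proof.* Let $G_0$ be the star gadget. For $l\in[L]$, let $G_l$ be $G$ scaled by $2^{-l}$. Form their disjoint union $Y$, with distance $2^{-l}$ between points of $G_l$ and $G_{l'}$ when $l<l'$. This is a metric space.

We check that its doubling dimension is at most $D$. Consider a ball of radius $\rho$ centered in $G_l$. If $\rho<2^{-l}$, it lies in $G_l$ and (b) applies. Otherwise, let $i\ge0$ be least with $2^{-i}\le\rho$. The ball is then $G_i\cup\dots\cup G_L$. Cover $G_i$ using (a), and cover the later gadgets by one more ball of radius $2^{-i-1}$.

List the rungs of $G_1,\dots,G_L$ in this order as $\{p_{t,1},\dots,p_{t,b}\}$, for $t\in[TL]$. For each word $v=j_1\cdots j_t$ over $[b]$ with $1\le t\le TL$, add a new copy $y_v$ of $p_{t,j_t}$. Put $r=2^{-L-3}$, so that distinct points of $Y$ are at least $2r$ apart.

Number each point of $Y$ and its copies $0,1,2,\dots$. Within such a family, give distinct members $i,i'$ the distance $r2^{-\min(i,i')}$. Distances between families are inherited from $Y$. Call the resulting space $Q$.

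A ball of radius less than $2r$ is a singleton or a final segment of one family. Two balls of half the radius cover it: one for its first member and one for the rest. Larger balls inherit their covers from $Y$. Thus $Q$ has doubling dimension at most $D$, and its diameter is $1$.

In the first step, choose $b$ leaves of $G_0$ as centers, including two leaves $p,p'$ of one star. Each $y_v$ is at distance $1$ from all the centers, and we assign it to $p$. Every other non-center is as close to $p'$ as to $p$, so it can be assigned elsewhere. The points $y_v$ now form a cell.

Suppose that a cell consists of the proper extensions of a word $w$. The points $y_{w1},\dots,y_{wb}$ are at mutual distance equal to the diameter of the cell, so they are a valid choice of centers. By (c) and the definition of $Y$, every other point of the cell is equidistant from them, at distance at least $2r$. Assign it to its own prefix.

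By induction all the $y_v$ are output. Hence $|S|\ge b^{TL}$ with $\Phi=2^{L+3}$. Let $L\to\infty$. $\square$

*Proof of the lower bounds.* If $g\le D/2$, then $4\le b\le\lambda$, and the grid gadget gives $\alpha=\Omega(g\lambda^3/b)$.

If $D/2<g<D$, then $\lambda^2/(4b)$ is a positive integer. The star gadget has at least that many rungs, so $\alpha=\Omega(g\lambda^2/b)$.

For $g\ge D$, take the words of $[\lambda]^L$, at distance $2^{-j}$ when their longest common prefix has length $j$. The doubling dimension is at most $D$. For $r=2^{-L}$, every cover contains all $\Phi^D$ words. Hence $\alpha\ge D$. $\square$

### B.5 A lower bound for every run (Theorem 4.2)

*Proof.* Put $\sigma=1+T(b-1)\le2^D$, and consider the words of $[\sigma]^H$ for a large $H>2L$. A *block* is the set of words with a given prefix of length $2L$. Give each unordered pair of distinct words an independent uniform label $\omega(x,y)\in[0,1]$.

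**Choice of labels.** A *history* is a sequence of at most $TL$ disjoint $b$-sets of words, each with one marked element. A word $x$ *obeys* the history if it lies outside these sets and, in each set, $\omega(x,\cdot)$ is uniquely minimized at the marked element.

For a fixed history, the words outside it obey independently, each with probability at least $b^{-TL}$. A given block therefore has no obeying word with probability at most

$$(1-b^{-TL})^{\sigma^{H-2L}-bTL}.$$

As $H\to\infty$ with the other parameters fixed, there are only $2^{O(H)}$ pairs of a history and a block. For large $H$, we can thus fix labels such that every history is obeyed by some word of every block.

**The dataset.** For distinct words, let $d_0(x,y)=3^{-j}$, where $j$ is the length of their longest common prefix. Set $\operatorname{dist}=d_0+\epsilon\omega$, with $0<\epsilon\le3^{-H}/6$.

The metric $d_0$ is realized by the Euclidean vectors $\sum_{i=1}^Ha_ie_{x_1\cdots x_i}$. Here the $e$'s are orthonormal, and $2\sum_{i>j}a_i^2=9^{-j}$ for $0\le j<H$. Each vector has a private nonzero coordinate, so the vectors are affinely independent. The Gram matrix of their differences from one of them is positive definite, and remains so under small changes of the distances. Hence $\operatorname{dist}$ is Euclidean for small $\epsilon$.

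It therefore embeds isometrically into $L_z$. Every finite subset of $L_z$ embeds isometrically into some $\ell_z^n$ [Ball, 1990]. Appendix A then realizes it as a dataset $Q$ of clouds on the line.

Consider a ball of radius $\rho$ with at least two points. Let $j$ be the length of the longest prefix common to all of them. Then $\rho\ge3^{-j}$, and the next letter divides the ball into at most $\sigma$ sets of diameter at most $3^{-j-1}+\epsilon\le\rho/2$. So the doubling dimension is at most $D$.

Take $r=2\cdot9^{-L}$. The $r$-balls are exactly the blocks. Thus $N(Q,r)=\sigma^{2L}\le4^{DL}$, and $\Phi\le9^L$.

**The run.** Fix any run. The history of a cell lists the center sets of its ancestor cells, with the center leading to it marked. Consider generation $lT+t$, where $0\le l<L$ and $0\le t<T$. We claim that it has $b^{lT+t}$ cells, and that each has a prefix $w$ of length $l$ and a set $J$ of $\sigma-t(b-1)$ letters such that:

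1. every word of the cell starts with $wj$ for some $j\in J$;
2. the cell contains every such word that obeys its history and lies in a block with no marked element.

This holds at the root. Each prefix $wj$ contains at least $\sigma^L>TL$ blocks, so one of them has no marked element. By the choice of labels, property 2 therefore makes each group $wj$, $j\in J$, nonempty in the cell.

Since $|J|\ge b$, the traversal picks its $b$ centers in distinct groups. A group containing a center is assigned to that center. A word of any other group has the same $d_0$-distance to all the centers, so $\omega$ decides its assignment. Deletion removes only words in the blocks of the centers.

Each of the $b$ remainders thus satisfies both properties after the letters of the other $b-1$ centers are removed from $J$. In particular, it is nonempty. When a single letter remains, append it to $w$ and reset $J=[\sigma]$. This proves the claim.

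Generation $TL-1$ has $b^{TL-1}$ disjoint cells with $b$ centers each. Hence $|S|\ge b^{TL}$. $\square$
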